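# Worst-case accuracy of integrated rotated Gaussian approximation at every sample size

Claude

*Autonomous unpublished manuscript*

## Summary

Integrated rotated Gaussian approximation removes a high-dimensional nuisance term from a Bayesian regression by replacing the posterior of a $p$-dimensional projection of that term with a Gaussian. The existing guarantee needs the nuisance posterior to have a thin shell and weak correlations, and it deteriorates exponentially in $p$. This article bounds the expected error without either condition. For Gaussian features and any prior with bounded signal-to-noise ratio, the expected Kullback–Leibler error of the moment-matched approximation is $O(p^2/n^{1/2})$ at every sample size $n$, including at phase transitions. The bound is uniform in the dimension of the nuisance parameter and in the covariance of the features. A matching lower bound holds for every Gaussian approximation, already when the nuisance dimension is proportional to $n$. The worst-case error therefore vanishes exactly when $p=o(n^{1/4})$.

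## 1. Introduction

Suppose that $n$ observations follow the regression model
$$
y\sim N(X\beta+\eta,\ \sigma^2I_n),\qquad \eta=Z\alpha, \tag{1}
$$
in which $\beta\in\mathbb R^p$ is of interest and $\alpha\in\mathbb R^q$ is a nuisance parameter whose dimension may be comparable to $n$ or far larger. Under a spike-and-slab or similar prior on $\alpha$, the marginal posterior of $\beta$ is hard to compute. Van den Boom et al. (2021) proposed rotating the data so that $n-p$ coordinates are free of $\beta$. These coordinates are used to learn about $\alpha$, and the nuisance term in the other $p$ coordinates is then treated as Gaussian.

Their main accuracy result, Theorem 2 of that paper, bounds the error for Gaussian $Z$ by two functionals of the posterior of $\alpha$. It does not say for which priors these functionals are small. Even when they are as small as possible, the bound is at least of order $q^{-1/4}$, and it requires $p=O(\log q)$ if the posterior uncertainty about $\eta$ is comparable to the noise.

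We replace both functionals by a bound that involves only $p$, $n$ and the prior signal-to-noise ratio, and we show that its order in $p$ and $n$ cannot be improved. The main idea is that one additional observation can be counterfeited. The posterior depends on the data only through a Gram matrix, and corrupting one response moves the law of that matrix by $O(n^{-1/2})$ in Hellinger distance, whatever the value of $q$. Hence the information carried by a new observation changes slowly with the sample size. A transport inequality then shows that this forces the predictive distribution to be nearly Gaussian.

## 2. The approximation and earlier guarantees

### 2.1. Notation and assumptions

We write $\Pi(a\mid b)$ for a conditional distribution, $N(a\mid\mu,\Sigma)$ for a Gaussian density, $*$ for convolution, and $D(P\,\|\,Q)=\int\log(dP/dQ)\,dP$.

The matrix $X$ is fixed with rank $p$, the variance $\sigma^2$ is known, and $m=n-p\ge1$. The rows of $Z$ are independent $N(0,\Lambda)$ vectors with $\Lambda$ positive definite. The parameters $\alpha$ and $\beta$ are drawn from their priors, independently of each other and of $Z$. This is the setting in which van den Boom et al. (2021) combine their Theorems 1 and 2. The prior signal-to-noise ratio of the nuisance term is
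$$
s=\operatorname{tr}\{\Lambda\operatorname{cov}(\alpha)\}/\sigma^2 .
$$

### 2.2. The method and its error

Let $(M,S)$ be an orthogonal matrix whose first $p$ columns $M$ span the column space of $X$. Then $S^{\mathrm T}y$ does not involve $\beta$. Given functions $\hat\mu$ and $\hat\Sigma$ of $(S^{\mathrm T}y,Z)$, the method replaces
$$
P=\Pi(M^{\mathrm T}\eta\mid S^{\mathrm T}y,Z)*N(0,\sigma^2I_p)
\quad\text{by}\quad
\hat P=N(\hat\mu,\ \sigma^2I_p+\hat\Sigma),
$$
and returns
$$
\hat\Pi(\beta\mid y,Z)\propto\Pi(\beta)\,N(M^{\mathrm T}y\mid M^{\mathrm T}X\beta+\hat\mu,\ \sigma^2I_p+\hat\Sigma).
$$
Its error is $\mathcal E=D\{\Pi(\beta\mid y,Z)\,\|\,\hat\Pi(\beta\mid y,Z)\}$. If $\Pi_0$ is the prior law of $M^{\mathrm T}X\beta$, the chain rule for the pair $(\beta,M^{\mathrm T}y)$, applied in both orders, gives
$$
E(\mathcal E\mid S^{\mathrm T}y,Z)=D(P\,\|\,\hat P)-D(P*\Pi_0\,\|\,\hat P*\Pi_0)\le D(P\,\|\,\hat P). \tag{2}
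$$
The inequality is Theorem 1 of van den Boom et al. (2021).

We consider two choices of $(\hat\mu,\hat\Sigma)$. The moment-matched choice uses the mean and covariance of $\Pi(M^{\mathrm T}\eta\mid S^{\mathrm T}y,Z)$. For the second, let $\xi$ and $\Psi$ be the mean and covariance of $\Pi(\alpha\mid S^{\mathrm T}y,S^{\mathrm T}Z)$, let $\hat\xi$ and $\hat\Psi$ be estimates of them computed from $(S^{\mathrm T}y,S^{\mathrm T}Z)$, and set
$$
\hat\mu=M^{\mathrm T}Z\hat\xi,\qquad \hat\Sigma=\operatorname{tr}(\Lambda\hat\Psi)I_p. \tag{3}
$$

For (3), Theorem 2 of van den Boom et al. (2021) states that $E\{D(P\,\|\,\hat P)\mid S^{\mathrm T}y,S^{\mathrm T}Z\}\le\delta_1+\delta_2$. With $V=\operatorname{tr}(\Lambda\Psi)/\sigma^2$ and $\hat V=\operatorname{tr}(\Lambda\hat\Psi)/\sigma^2$, the two terms are
$$
\begin{aligned}
\delta_1&=3p\,\{m_1\log(1+V)+m_2^{1/4}+m_2^{1/2}(1+3V)^{p/4}\},\\
\delta_2&=\frac p2\,\{\|\Lambda^{1/2}(\xi-\hat\xi)\|^2/\sigma^2+(V^{1/2}-\hat V^{1/2})^2\}.
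\end{aligned}
$$
Here $m_1$ is the posterior mean of $\big|\,\|\Lambda^{1/2}(\alpha-\xi)\|^2/\operatorname{tr}(\Lambda\Psi)-1\big|$, and $m_2=\operatorname{tr}\{(\Lambda\Psi)^2\}/\operatorname{tr}(\Lambda\Psi)^2\ge1/q$. The term $\delta_2$ is the price of inexact moments. Our subject is $\delta_1$, the price of Gaussianity.

### 2.3. Relation to other results

The term $\delta_1$ comes from the conditional central limit theorem of Reeves (2017), which continues work of Diaconis & Freedman (1984) and Meckes (2012) on typical projections. Faster rates for one-dimensional projections are known under a second-order correlation condition or log-concavity (Bobkov et al., 2020; Klartag, 2026). In our setting all of these are conditions on the posterior.

No bound that uses only $m_1$, $m_2$ and $V$ can remove the logarithmic restriction on $p$. To see this, let $\Lambda^{1/2}\alpha/\sigma$ be uniform on the $2q$ signed coordinate vectors of length $V^{1/2}$, an example of the kind used by Meckes (2012). Then $m_1=0$ and $m_2=1/q$, but by (S2) below the expected divergence is at least $(p/2)\log(1+V)-\log(2q)$.

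The closest work that exploits the structure of a posterior is that of Reeves & Pfister (2019). They take $\Lambda$ proportional to $I_q$ and independent, identically distributed coefficients with a finite fourth moment. For $p=1$, their Theorem 2 implies that the divergence, averaged over sample sizes up to a multiple of $q$, is $O(q^{-r})$ for some $r>0$. The idea of controlling non-Gaussianity by second differences of mutual information is theirs. Their average leaves room for exceptional sample sizes, and we bound the second difference at each sample size.

Barbier et al. (2019) obtain concentration of the posterior overlap after averaging over a perturbation of the model. Sáenz & Sur (2026) find the limits of a fixed number of posterior coordinates under independent, strongly log-concave priors. They allow the prior to be misspecified, which we do not. We know of no earlier bound that tends to zero at every sample size uniformly over priors, even for $p=1$.

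## 3. Analysis for arbitrary priors

### 3.1. Accuracy at every sample size

The first result needs nothing of the prior on $\alpha$ beyond a finite variance, and nothing of the prior on $\beta$.

**Theorem 1.** *Suppose that $s<\infty$. For all $p$, $q$, $\Lambda$ and $m=n-p\ge1$, the approximation in (3) satisfies*
$$
E(\mathcal E)\le E\{D(P\,\|\,\hat P)\}\le\delta_0+E(\delta_2),
$$
*where*
$$
\delta_0=\min\left\{\frac{29\,(1+s)\,p(p+5)}{m^{1/2}},\ \frac p2\log(1+s)\right\}.
$$
*The moment-matched approximation satisfies the same inequalities without the term $E(\delta_2)$.*

The coordinates of $\alpha$ may be arbitrarily dependent, and the posterior may be multimodal. For a spike-and-slab prior with inclusion probability $\lambda$ and slab $N(0,\psi)$, the only quantity to check is $s=\lambda\psi\operatorname{tr}(\Lambda)/\sigma^2$.

Consider the regime in which $q$ is proportional to $n$ and both $s$ and $V$ are of order one. For fixed $p$, the term $\delta_1$ is at least of order $n^{-1/4}$ for every posterior, whereas $\delta_0$ is of order $n^{-1/2}$. The permitted dimension of $\beta$ rises from $O(\log n)$ to $o(n^{1/4})$.

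Theorem 1 averages over $(S^{\mathrm T}y,S^{\mathrm T}Z)$, so it does not improve on $\delta_1$ for each realization. Some realizations must be discounted by any bound of this generality: at $S^{\mathrm T}Z=0$ the posterior equals the prior, which may have only two atoms.

### 3.2. Sharpness of the rate

The order of $\delta_0$ is attained by the error in the posterior of $\beta$ itself, however the mean and covariance are chosen.

**Theorem 2.** *For each $s_0>0$ there are constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $1\le p\le m$ and $q\ge2m$, let $X$, $\Lambda$ and $\sigma^2$ be arbitrary, and let $\beta\sim N\{0,\,n\sigma^2(X^{\mathrm T}X)^{-1}\}$. Then there is a finitely supported prior on $\alpha$ with $s\le s_0$ such that, for all functions $\hat\mu$ and $\hat\Sigma$ of $(S^{\mathrm T}y,Z)$,*
$$
E(\mathcal E)\ge c\,\min(p^2/m^{1/2},\ p).
$$

Fix $s_0$, and let $p\le n/2$ and $q\ge2n$. Theorems 1 and 2 show that the largest expected error of the moment-matched approximation, over priors with $s\le s_0$, has exact order $\min(p^2/n^{1/2},p)$. No other Gaussian approximation has a smaller order. In particular, the worst-case error tends to zero if and only if $p=o(n^{1/4})$.

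### 3.3. Priors without a variance

Shrinkage priors such as the horseshoe have $s=\infty$. They are covered in total variation distance if the moments are computed after truncation.

**Corollary 1.** *Let the prior on $\alpha$ be arbitrary, and suppose that the event $\|\Lambda^{1/2}\alpha\|^2\le s_0\sigma^2$ has prior probability $1-\epsilon>0$. Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of $M^{\mathrm T}\eta$ given $S^{\mathrm T}y$, $Z$ and this event. The expected total variation distance between $\Pi(\beta\mid y,Z)$ and $\hat\Pi(\beta\mid y,Z)$ is at most*
$$
\epsilon+\{15(1+s_0)p(p+5)\}^{1/2}m^{-1/4}.
$$

## 4. Discussion

For Gaussian features, bounded $s$ and $p=o(n^{1/4})$, accurate inference on $\beta$ reduces to computing the vector $\xi$ and the scalar $\operatorname{tr}(\Lambda\Psi)$. Our results do not say how to compute them, and $\delta_2$ remains a property of the algorithm used.

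The constant in Theorem 1 is too large to be useful at moderate sample sizes, and we do not claim that the linear dependence on $s$ is optimal. The prior in Theorem 2 is tuned to have a phase transition at the given sample size, so particular priors may have faster rates. The threshold $n^{1/4}$ is proved sharp for expected Kullback–Leibler divergence only.

## Supplementary material

### S1. Proof of Theorem 1

Put $\theta=\Lambda^{1/2}\{\alpha-E(\alpha)\}/\sigma$, so that $E\|\theta\|^2=s$. Let $z_1,\dots,z_n$ be the rows of $(S,M)^{\mathrm T}Z\Lambda^{-1/2}$, and let $Y_1,\dots,Y_n$ be the entries of $(S,M)^{\mathrm T}\{y-X\beta-ZE(\alpha)\}/\sigma$. Then
$$
Y_i=z_i^{\mathrm T}\theta+w_i,\qquad z_i\sim N(0,I_q),\quad w_i\sim N(0,1), \tag{S1}
$$
where $\theta$ and all the $z_i$ and $w_i$ are independent. Extend (S1) to all $i\ge1$. Write $u_i=(z_i^{\mathrm T},Y_i)^{\mathrm T}$, and let $\mathcal F_k$ be generated by $u_1,\dots,u_k$. Thus $\mathcal F_m$ is generated by $(S^{\mathrm T}y,S^{\mathrm T}Z)$. The definitions and lemmas below apply to any prior on $\theta$ with a finite second moment, centred or not.

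With $\mathcal I$ denoting mutual information, define
$$
\begin{gathered}
V_k=\operatorname{tr}\operatorname{cov}(\theta\mid\mathcal F_k),\qquad
\ell_k=E\log(1+V_k),\qquad
\iota_k=\mathcal I(\theta;u_{k+1}\mid\mathcal F_k),\\
a_k=\ell_k/2-\iota_k,\qquad d_k=\iota_k-\iota_{k+1}.
\end{gathered}
$$
Consider the law of $(Y_{k+1},\dots,Y_{k+p})$ given $\mathcal F_k$ and $z_{k+1},\dots,z_{k+p}$. Let $\Delta_{k,p}$ be its expected divergence relative to the Gaussian with means $z_i^{\mathrm T}E(\theta\mid\mathcal F_k)$ and covariance $(1+V_k)I_p$.

Given $\mathcal F_k$, each prediction error has mean square $1+V_k$, so this Gaussian has expected negative log density $(p/2)\{\log(2\pi e)+\ell_k\}$. The conditional entropy of the responses is $(p/2)\log(2\pi e)+\sum_{j=0}^{p-1}\iota_{k+j}$. Hence, as in Reeves (2017, equation 6),
$$
\Delta_{k,p}=\frac p2\,\ell_k-\sum_{j=0}^{p-1}\iota_{k+j}
=p\,a_k+\sum_{j=1}^{p-1}(\iota_k-\iota_{k+j}). \tag{S2}
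$$
In particular $a_k=\Delta_{k,1}$, and Jensen's inequality gives $0\le\Delta_{k,p}\le(p/2)\log(1+E\|\theta\|^2)$.

The $u_i$ are independent and identically distributed given $\theta$. Expanding $\mathcal I(\theta,u_{k+1};u_{k+2}\mid\mathcal F_k)$ in two ways therefore gives the identity of Reeves & Pfister (2019, Lemma 6),
$$
d_k=\mathcal I(u_{k+1};u_{k+2}\mid\mathcal F_k). \tag{S3}
$$

Lemma 1 reduces the problem to bounding $d_k$. Its proof adapts the transport argument of Cordero-Erausquin (2002). The matrix $K$ in the proof is a Stein kernel; see Ledoux et al. (2015) for earlier entropy bounds through such kernels.

**Lemma 1.** *For all $k\ge0$, $a_{k+1}\le a_k/2+d_k$.*

*Proof.* Since $a_{k+1}=a_k-(\ell_k-\ell_{k+1})/2+d_k$, it suffices to show that $a_k\le\ell_k-\ell_{k+1}$. Conditioning on $\mathcal F_k$ reduces this to $k=0$. Given $\theta$, we have $u_1\sim N(0,C_\theta)$ with
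$$
C_\theta=\begin{pmatrix}I_q&\theta\\ \theta^{\mathrm T}&1+\|\theta\|^2\end{pmatrix}.
$$
Let $\bar C=E(C_\theta)$. Schur complements give $\det\bar C=1+V_0$ and $\det E(C_\theta\mid u_1)=1+V_1$. Under $N(0,\bar C)$, the vector $z_1$ is standard Gaussian and $Y_1\mid z_1\sim N\{z_1^{\mathrm T}E(\theta),1+V_0\}$. Put
$$
u=\bar C^{-1/2}u_1,\qquad C=\bar C^{-1/2}C_\theta\bar C^{-1/2},\qquad K=E(C\mid u).
$$
Then $E\|u\|^2=q+1$, $a_0=D\{\Pi(u)\,\|\,N(0,I_{q+1})\}$ and $E\log\det K=\ell_1-\ell_0$.

The density $f$ of $u$ is positive and bounded. By the theorems of Brenier and McCann (Villani, 2003, Theorems 2.12 and 4.8), there is a convex function $\varphi$ on $\mathbb R^{q+1}$ such that $\nabla\varphi(u)\sim N(0,I_{q+1})$ and, almost everywhere,
$$
f=N(\nabla\varphi\mid0,I_{q+1})\det\nabla^2\varphi .
$$
Here $\nabla^2\varphi$ is the absolutely continuous part of the distributional Hessian. Taking logarithms and expectations yields $E\log\det\nabla^2\varphi(u)=a_0$.

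The singular part of the Hessian is positive semidefinite. So, for smooth, compactly supported $\chi$ with values in $[0,1]$, integration by parts against the $N(0,C)$ density gives
$$
E\{\chi\operatorname{tr}(C\nabla^2\varphi)\mid\theta\}
\le E(\chi\,u^{\mathrm T}\nabla\varphi-\nabla\chi^{\mathrm T}C\nabla\varphi\mid\theta),
$$
with all functions evaluated at $u$. For almost every $\theta$, $\nabla\varphi(u)$ is square integrable given $\theta$, so we may let $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$. Averaging over $\theta$ and using the Cauchy–Schwarz inequality,
$$
E\operatorname{tr}(K\nabla^2\varphi)\le E(u^{\mathrm T}\nabla\varphi)\le q+1 .
$$
A product of two positive definite matrices has positive eigenvalues, so $\log t\le t-1$ gives
$$
a_0+\ell_1-\ell_0=E\log\det(K\nabla^2\varphi)\le E\operatorname{tr}(K\nabla^2\varphi)-(q+1)\le0. \qquad\square
$$

Lemma 2 says that a Gram matrix hides one corrupted response. The comparison of experiments with different sample sizes goes back to Le Cam (1974), and Axelrod et al. (2024) use sufficient statistics to manufacture additional observations. What matters here is that the bound does not involve $q$.

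**Lemma 2.** *Fix $\theta$ and $k\ge1$. Let $b$ be a linear combination of $z_{k+1}^{\mathrm T}\theta$ and a standard Gaussian variable independent of (S1), with $\operatorname{var}(b)\le v$. Let $G=\sum_{i=1}^{k+1}u_iu_i^{\mathrm T}$, and let $\tilde G$ be the same matrix with $Y_{k+1}$ replaced by $Y_{k+1}+b$. Then*
$$
D\{\Pi(\tilde G\mid\theta)\,\|\,\Pi(G\mid\theta)\}\le\frac{3(v+v^2)}{2k}.
$$

*Proof.* Write $\theta=\|\theta\|t$ with $\|t\|=1$. Decompose the matrix with rows $z_1,\dots,z_{k+1}$ as $gt^{\mathrm T}+Z_\perp$, where $g_i=z_i^{\mathrm T}t$. The response vector is $\|\theta\|g+r$. Here $r=w=(w_1,\dots,w_{k+1})^{\mathrm T}$ for $G$, while $r=w+(0,\dots,0,b)^{\mathrm T}$ for $\tilde G$. Both matrices are the same function of the Gram matrix of the columns of $(g,r,Z_\perp)$.

The matrix $Z_\perp$ is independent of $(g,w,b)$, and its law is invariant under left multiplication by orthogonal matrices. The conditional law of that Gram matrix given $(g,r)$ therefore depends only on the Gram matrix of $(g,r)$, and does so in the same way in both cases. By data processing, it suffices to compare the two laws of
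$$
(g,\ b,\ r_1,\ r_2),\qquad r_1=g^{\mathrm T}r/\|g\|,\quad r_2=\|r\|^2-r_1^2 .
$$

Given $(g,b)$, the variables $r_1$ and $r_2$ are independent. For $G$ they are $N(0,1)$ and $\chi^2_k$. For $\tilde G$ they are $N(bg_{k+1}/\|g\|,1)$ and noncentral $\chi_k^2(\lambda)$ with $\lambda\le b^2$.

We treat $r_2$ by the usual second-moment calculation for a mixture (Ingster & Suslina, 2003). Let $\omega$ and $\omega'$ be independent and uniform on the unit sphere of $\mathbb R^k$. The law $\chi^2_k(\lambda)$ is that of the squared norm of a draw from the mixture of $N(\lambda^{1/2}\omega,I_k)$ over $\omega$. Data processing and Jensen's inequality give
$$
D\{\chi_k^2(\lambda)\,\|\,\chi_k^2\}\le\log E\exp(\lambda\omega^{\mathrm T}\omega')\le\lambda^2/(2k).
$$
The last step holds because $\omega^{\mathrm T}\omega'$ is symmetric and its even moments are at most those of $N(0,1/k)$.

The required divergence is thus at most $E(b^2g_{k+1}^2/\|g\|^2)/2+E(b^4)/(2k)$. Now $E(b^4)\le3v^2$ and $E(g_{k+1}^4/\|g\|^4)=3/\{(k+1)(k+3)\}$, so the Cauchy–Schwarz inequality completes the proof. $\square$

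**Lemma 3.** *Let $A$ be a real random variable with $E(A^4)\le\mu^2$. Let $O$ and $\tilde O$ take values in the same space, with $D\{\Pi(A,\tilde O)\,\|\,\Pi(A,O)\}\le\epsilon^2$. Then*
$$
E\operatorname{var}(A\mid\tilde O)\le E\operatorname{var}(A\mid O)+11\mu\epsilon .
$$

*Proof.* Let $\pi$ and $\tilde\pi$ be the two joint densities with respect to a common measure. Squared Hellinger distance is at most the divergence, so $\int(\tilde\pi^{1/2}-\pi^{1/2})^2\le\epsilon^2$. The same bound holds for the densities $\pi_O$ and $\tilde\pi_O$ of $O$ and $\tilde O$. Hence the set $B=\{\tilde\pi_O>4\pi_O\}$ satisfies $\operatorname{pr}(O\in B)\le\epsilon^2$.

Define $f(o)=E(A\mid O=o)$ outside $B$ and $f=0$ on $B$. By the Cauchy–Schwarz inequality,
$$
E\{A-f(O)\}^2\le E\operatorname{var}(A\mid O)+\mu\epsilon .
$$
Also $Ef(O)^4\le\mu^2$ and $Ef(\tilde O)^4\le4\mu^2$. Factorizing $\tilde\pi-\pi=(\tilde\pi^{1/2}-\pi^{1/2})(\tilde\pi^{1/2}+\pi^{1/2})$ gives
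$$
\begin{aligned}
E\{A-f(\tilde O)\}^2-E\{A-f(O)\}^2
&\le\epsilon\,\{\|A-f(\tilde O)\|_{L^4}^2+\|A-f(O)\|_{L^4}^2\}\\
&\le\epsilon\mu\,\{(1+2^{1/2})^2+4\}\le10\mu\epsilon .
\end{aligned}
$$
The result follows because $E\operatorname{var}(A\mid\tilde O)\le E\{A-f(\tilde O)\}^2$. $\square$

**Lemma 4.** *If $\|\theta\|\le R$ almost surely, with $R>0$, then $d_k\le33R^2/k^{1/2}$ for all $k\ge1$.*

*Proof.* Write $z=z_{k+1}$ and $z'=z_{k+2}$. With new independent standard Gaussian variables $w'$ and $w''$, put
$$
T_\gamma=z^{\mathrm T}\theta+\gamma^{-1/2}w',\qquad T'_\gamma=z'^{\mathrm T}\theta+\gamma^{-1/2}w'',
$$
and define $\phi(\gamma_1,\gamma_2)=E\operatorname{var}(z'^{\mathrm T}\theta\mid\mathcal F_k,z,z',T_{\gamma_1},T'_{\gamma_2})$.

For a square-integrable vector $x$ and an independent standard Gaussian vector $w$, Guo et al. (2005) show that
$$
\mathcal I(x;x+w)=\frac12\int_0^1E\|x-E(x\mid x+\gamma^{-1/2}w)\|^2\,d\gamma .
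$$
Apply this to $(z^{\mathrm T}\theta,z'^{\mathrm T}\theta)$ given $(\mathcal F_k,z,z')$. By the symmetry of the two coordinates, $\iota_k+\iota_{k+1}=\int_0^1\phi(\gamma,\gamma)\,d\gamma$. Applying it to $z'^{\mathrm T}\theta$ given $(\mathcal F_{k+1},z')$ gives $2\iota_{k+1}=\int_0^1\phi(1,\gamma)\,d\gamma$. Therefore
$$
d_k=\int_0^1\{\phi(\gamma,\gamma)-\phi(1,\gamma)\}\,d\gamma . \tag{S4}
$$

Fix $\gamma\in(0,1)$, and set
$$
v=\frac{R^2}{1+\gamma R^2},\qquad b=\gamma vT_\gamma-z^{\mathrm T}\theta,\qquad A=z'^{\mathrm T}\theta-\gamma vT'_\gamma .
$$
Given $\theta$, both $b$ and $A$ are centred Gaussian with variance $(1-\gamma v)^2\|\theta\|^2+\gamma v^2\le v$. In particular $E(A^4)\le3v^2$. Take $G$ and $\tilde G$ as in Lemma 2, and let $O=(G,z',T'_\gamma)$ and $\tilde O=(\tilde G,z',T'_\gamma)$.

The likelihood from $\mathcal F_{k+1}$ is proportional to $\exp\{-(\theta^{\mathrm T},-1)G(\theta^{\mathrm T},-1)^{\mathrm T}/2\}$. Thus $G$ is sufficient, and
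$$
E\operatorname{var}(A\mid O)=\phi(1,\gamma).
$$
The corrupted response is $Y_{k+1}+b=\gamma vT_\gamma+w_{k+1}$. Thus $\tilde G$ is a function of $(\mathcal F_k,z,T_\gamma)$ and independent noise, and
$$
E\operatorname{var}(A\mid\tilde O)\ge\phi(\gamma,\gamma).
$$

Given $\theta$, the triple $(A,z',T'_\gamma)$ is independent of $(G,\tilde G)$. By Lemma 2 and data processing, Lemma 3 applies with $\epsilon^2=3(v+v^2)/(2k)$ and $\mu=3^{1/2}v$. It yields
$$
\phi(\gamma,\gamma)-\phi(1,\gamma)\le33\,(2k)^{-1/2}\,v^2(1+1/v)^{1/2}.
$$
Finally, $1+1/v\le2+R^{-2}$ and $\int_0^1v^2\,d\gamma=R^4/(1+R^2)$. By (S4),
$$
d_k\le\frac{33R^2}{(2k)^{1/2}}\cdot\frac{R(1+2R^2)^{1/2}}{1+R^2}\le\frac{33R^2}{k^{1/2}}. \qquad\square
$$

The data nearly determine $\|\theta\|$, which allows us to remove the boundedness assumption. The entropy identity in the next proof is the one for dithered quantization (Zamir & Feder, 1992).

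**Lemma 5.** *If $E\|\theta\|^2=s$, then $d_k\le57(1+s)/k^{1/2}$ for all $k\ge1$.*

*Proof.* Let $U$ be uniform on $[0,1]$ and independent of everything else, and put $J=\lfloor\log(1+\|\theta\|^2)+U\rfloor$. Given $(J,U)$, we have $\|\theta\|^2<R^2=e^{J+1-U}-1$. The fractional part of $\log(1+\|\theta\|^2)+U$ is uniform and independent of $\theta$, so $E(R^2)=(e-1)(1+s)-1$.

Write $H$ for discrete entropy. By (S3), the chain rule and Lemma 4 applied to the prior given $(J,U)$,
$$
\begin{aligned}
d_k&\le\mathcal I(u_{k+1};J\mid\mathcal F_k,U)+\mathcal I(u_{k+1};u_{k+2}\mid\mathcal F_k,J,U)\\
&\le H(J\mid\mathcal F_k,U)+33\,E(R^2)/k^{1/2}.
\end{aligned} \tag{S5}
$$

The statistic $T=\log\sum_{i\le k}Y_i^2-E\log\chi^2_k$ equals $\log(1+\|\theta\|^2)+\zeta$, where $\zeta$ is a centred $\log\chi_k^2$ variable. Its variance is $\varsigma^2=\sum_{j\ge0}(k/2+j)^{-2}\le6/k$. The fractional part $F$ of $T+U$ is uniform and independent of $\zeta$, and $J=\lfloor T+U\rfloor+\lfloor F-\zeta\rfloor$.

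Let $f$ be the density of $\zeta+U$. Then $\operatorname{pr}(\lfloor F-\zeta\rfloor=j\mid F=t)=f(t-j)$, so
$$
H(J\mid\mathcal F_k,U)\le H(\lfloor F-\zeta\rfloor\mid F)=-\int f\log f .
$$
Let $\rho(t)$ be the distance from $t$ to $[0,1]$. We have $E\rho(\zeta+U)=E\int_0^1(|\zeta|-t)_+\,dt\le\varsigma^2/2$. Gibbs' inequality with the density $(1+\varsigma)^{-1}\exp(-2\rho/\varsigma)$ gives
$$
-\int f\log f\le\log(1+\varsigma)+\varsigma\le2\varsigma\le5/k^{1/2}.
$$
Substitute into (S5) and use $33(e-1)<57$. $\square$

*Proof of Theorem 1.* Put $c_s=57(1+s)$. We first show that $a_k\le3c_s/k^{1/2}$ for all $k\ge1$. For $k\le3$ this follows from $a_k\le s/2$. If it holds for some $k\ge3$, then Lemmas 1 and 5 give
$$
a_{k+1}\le\tfrac52\,c_s/k^{1/2}\le3c_s/(k+1)^{1/2}.
$$
Lemma 5 also gives $\iota_m-\iota_{m+j}\le jc_s/m^{1/2}$. By (S2),
$$
\Delta_{m,p}\le\frac{c_s}{m^{1/2}}\left\{3p+\frac{p(p-1)}2\right\}\le\frac{29(1+s)p(p+5)}{m^{1/2}} .
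$$
Together with the bound after (S2), this shows that $\Delta_{m,p}\le\delta_0$.

Divergence is invariant under invertible affine maps, so $\Delta_{m,p}$ equals $E\{D(P\,\|\,\hat P)\}$ for (3) with $\hat\xi=\xi$ and $\hat\Psi=\Psi$. Moment matching minimizes $D(P\,\|\,\cdot)$ over Gaussians, so its expected divergence is also at most $\delta_0$.

For general estimates we argue as van den Boom et al. (2021) do. Let $t=\|\Lambda^{1/2}(\xi-\hat\xi)\|/\sigma$. Given $\mathcal F_m$, replacing $(\xi,\Psi)$ by $(\hat\xi,\hat\Psi)$ raises the expected negative log density by
$$
\frac p2\left(\log\frac{1+\hat V}{1+V}+\frac{1+V+t^2}{1+\hat V}-1\right)
=p\,D\{N(t,1+V)\,\|\,N(0,1+\hat V)\}.
$$
The two Gaussians on the right are mixtures of $N(t+V^{1/2}g,1)$ and $N(\hat V^{1/2}g,1)$ over $g\sim N(0,1)$. By convexity of the divergence, the increase is at most $\delta_2$. Inequality (2) completes the proof. $\square$

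### S2. Proof of Corollary 1

Let $\lambda$ be the probability of the truncation event given $(y,Z)$. The posterior of $\beta$ is a mixture that gives weight $\lambda$ to the posterior under the truncated prior. Let $t$ be the total variation distance between the latter posterior and $\hat\Pi(\beta\mid y,Z)$. The distance to be bounded is at most $1-\lambda+\lambda t$.

We have $E(1-\lambda)=\epsilon$, and $E(\lambda t)$ is $1-\epsilon$ times the mean of $t$ under the truncated prior. That prior has $s\le s_0$. Theorem 1 and the inequalities of Pinsker and Jensen bound this mean by $\{15(1+s_0)p(p+5)\}^{1/2}m^{-1/4}$. $\square$

### S3. Proof of Theorem 2

A linear change of $\alpha$ and a rescaling of the data reduce the problem to $\Lambda=I_q$ and $\sigma=1$. We may take $q=2m$, since further coordinates of $\alpha$ can be set to zero. Constants in this section depend only on $s_0$, and $m$ is sufficiently large.

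The prior is a random Gaussian code at the capacity of the channel. The $m^{1/2}$ fluctuations of its log likelihood ratio are familiar from channel coding (Polyanskiy et al., 2010). Put $\nu=s_0/4$ and $\tau=\nu/m$. Draw $x_1,\dots,x_K$ independently from $N(0,\tau I_q)$, and let $\alpha=x_J$ with $J$ uniform on $\{1,\dots,K\}$. Posteriors are computed with the code $x=(x_1,\dots,x_K)$ known. Probabilities and expectations average over $x$ until we fix it at the end.

Write $Z_1=S^{\mathrm T}Z$, $Z_2=M^{\mathrm T}Z$, $Y=S^{\mathrm T}y=Z_1x_J+w$ and $\Gamma=\tau Z_1Z_1^{\mathrm T}$. The posterior weights given $(Y,Z_1)$ are
$$
\omega_j=\frac{L_j}{\sum_lL_l},\qquad L_j=\frac{N(Y\mid Z_1x_j,I_m)}{N(Y\mid0,I_m+\Gamma)} .
$$
The law of $L_J$ does not depend on $K$. Let $L^*$ be a median of this law, and choose $K=\lceil16L^*\rceil$.

**Lemma 6.** *There is $c_1>0$ such that, whenever $1\le a<b\le m^{1/2}$,*
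$$
\operatorname{pr}(a\le-\log\omega_J\le b)\ge c_1(b-a)/m^{1/2}.
$$

*Proof.* We have
$$
2\log L_J=\log\det(I_m+\Gamma)+Y^{\mathrm T}(I_m+\Gamma)^{-1}Y-\|w\|^2 .
$$
Each of the two quadratic forms is $\chi^2_m$. The gradient of the first term in $Z_1$ is $2\tau(I_m+\Gamma)^{-1}Z_1$, whose squared Frobenius norm is at most $\tau m=\nu$. By the Gaussian Poincaré inequality, that term has variance at most $\nu$. Hence $\operatorname{var}(\log L_J)=O(m)$. Since $E(1/L_J)=1$, we have $L^*\ge1/2$ and $K\le18L^*$. It follows that $\log(L_J/K)=O_p(m^{1/2})$.

Let $B=\sum_{j\ne J}L_j$. Then $E(B)=K-1$, so $\operatorname{pr}(B>8K)\le1/8$. The ratio $(L_J+B)/K$ is the density of $Y$ given $(Z_1,x)$ relative to $N(0,I_m+\Gamma)$, so $\operatorname{pr}(L_J+B\le K/8)\le1/8$. Also $\operatorname{pr}(L_J\le K/16)\ge1/2$. Thus $K/16\le B\le8K$ with probability at least $1/4$. For a large constant $A$, the variable $T=\log(B/L_J)$ therefore satisfies
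$$
\operatorname{pr}(|T|\le Am^{1/2})\ge1/5 .
$$

Given $Z_1$, $Y$, $J$ and the $x_j$ with $j\ne J$, the noise $w$ is Gaussian with mean $\mu=(I_m+\Gamma)^{-1}Y$ and covariance $W^2=I_m-(I_m+\Gamma)^{-1}$. Write $w=\mu+\rho Wv$, where $\rho\sim\chi_m$ and $v$ is uniform on the unit sphere, independently of each other and of the conditioning variables. Then $T=t(\rho)$, where
$$
t(r)=T_0+\|\mu+rWv\|^2/2
$$
and $T_0$ is a function of $(Z_1,Y,B)$.

We have $E(\mu^{\mathrm T}Wv)^2\le E\|\mu\|^2/m\le1$. The least singular value of $Z_1$ is at least $(2m)^{1/2}-m^{1/2}-h$ with probability at least $1-\exp(-h^2/2)$, for any $h>0$ (Davidson & Szarek, 2001, Theorem II.13). Hence $c_0\le\|Wv\|^2\le1$ with probability tending to one, for some $c_0>0$. Also $\rho-m^{1/2}=O_p(1)$.

After enlarging $A$, the following event thus has probability at least $1/6$: $|\mu^{\mathrm T}Wv|\le A$, $c_0\le\|Wv\|^2\le1$, and there is some $r_0$ with $|r_0-m^{1/2}|\le A$ and $|t(r_0)|\le Am^{1/2}$. This event and the function $t$ are jointly independent of $\rho$.

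On this event, $c_0m^{1/2}/2\le t'(r)\le2m^{1/2}$ throughout the interval $|r-m^{1/2}|\le A+2(A+1)/c_0$. The image of that interval under $t$ therefore contains $[-m^{1/2},m^{1/2}]$. By Stirling's formula, the density of $\rho$ on the interval is bounded below by a positive constant. So $T$ has density at least $c_1/m^{1/2}$ on $[-m^{1/2},m^{1/2}]$, for some $c_1>0$.

Finally, $-\log\omega_J=\log(1+e^T)$. This lies in $[a,b]$ when $T$ lies in $[\log(e^a-1),\log(e^b-1)]$, which is a subinterval of $[0,m^{1/2}]$ of length at least $b-a$. $\square$

We have $P=\sum_j\omega_jP_j$ with $P_j=N(Z_2x_j,I_p)$. The moment-matched Gaussian is $Q=N(Z_2\xi,\Omega)$ with $\Omega=I_p+Z_2\Psi Z_2^{\mathrm T}$. Writing $r_j=Z_2(x_j-\xi)$ and $\lambda_1,\dots,\lambda_p$ for the eigenvalues of $\Omega$,
$$
2D(P_j\,\|\,Q)=r_j^{\mathrm T}\Omega^{-1}r_j+\sum_{i=1}^p(\lambda_i^{-1}-1+\log\lambda_i), \tag{S6}
$$
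in which the quadratic form and each summand are nonnegative.

Let $\mathcal G$ be generated by $Z_1$, $Y$ and $Z_1x_1,\dots,Z_1x_K$. Then $\operatorname{pr}(J=j\mid\mathcal G)=\omega_j$. Let $\zeta_j$ be the projection of $x_j$ on the $m$-dimensional null space of $Z_1$. Given $\mathcal G$, the $\zeta_j$ are independent centred Gaussian vectors with variance $\tau$ in each direction of that space.

The variable $R=\sum_j\omega_j\|x_j-\zeta_j\|^2$ is the conditional mean given $\mathcal G$ of $\|x_J-\zeta_J\|^2\sim\tau\chi_m^2$. Chebyshev's inequality therefore gives
$$
\operatorname{pr}(R>2\nu)\le2/m . \tag{S7}
$$

**Lemma 7.** *Let $\kappa=\nu/\{8(1+10\nu)\}$. If $p\le m$, $R\le2\nu$ and $\omega_j\le1/(p+1)$, then $E\{D(P_j\,\|\,Q)\mid\mathcal G\}\ge\kappa p$.*

*Proof.* All expectations in this proof are conditional on $\mathcal G$. Put $b_j=Z_2\zeta_j$. Then
$$
E(r_j^{\mathrm T}b_j)=p\nu(1-\omega_j)\ge p\nu/2 .
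$$
The mean of $Z_2^{\mathrm T}Z_2\Psi Z_2^{\mathrm T}Z_2$ over $Z_2$ is $p(p+1)\Psi+p\operatorname{tr}(\Psi)I_q$, so
$$
E(b_j^{\mathrm T}\Omega b_j)=p\nu+p(p+1)E(\zeta_j^{\mathrm T}\Psi\zeta_j)+pE\{\|\zeta_j\|^2\operatorname{tr}(\Psi)\}.
$$
Since $\Psi\preceq\sum_l\omega_lx_lx_l^{\mathrm T}$ and $E\|\zeta_j\|^4\le3\nu^2$,
$$
E(\zeta_j^{\mathrm T}\Psi\zeta_j)\le3\nu^2\omega_j+\frac{\nu^2}m\le\frac{5\nu^2}{p+1},
\qquad
E\{\|\zeta_j\|^2\operatorname{tr}(\Psi)\}\le\nu R+3\nu^2\le5\nu^2 .
$$
By the Cauchy–Schwarz inequality,
$$
E(r_j^{\mathrm T}\Omega^{-1}r_j)\ge\frac{\{E(r_j^{\mathrm T}b_j)\}^2}{E(b_j^{\mathrm T}\Omega b_j)}\ge\frac{p\nu}{4(1+10\nu)} .
$$
The result follows from (S6). $\square$

*Proof of Theorem 2.* For any set $\mathcal A$ of indices,
$$
D(P\,\|\,Q)\ge\sum_{j\in\mathcal A}\omega_j\{D(P_j\,\|\,Q)+\log\omega_j-1\}. \tag{S8}
$$
To see this, write $D(P\,\|\,Q)=\sum_j\omega_j\int\log(dP/dQ)\,dP_j$. For $j\in\mathcal A$, use $P\ge\omega_jP_j$. For the other terms, use $P\ge\sum_{j\notin\mathcal A}\omega_jP_j$ and Jensen's inequality. With $\omega_{\mathcal A}=\sum_{j\in\mathcal A}\omega_j$, these terms total at least $(1-\omega_{\mathcal A})\log(1-\omega_{\mathcal A})\ge-\omega_{\mathcal A}$.

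Put $k=\min(p,m^{1/2})$, so that $p\le k^2$ and the claimed rate is $pk/m^{1/2}$. Choose $k_0$ such that $k\ge k_0$ implies $\kappa k\ge4$ and $\exp(\kappa k/4)\ge k^2+1$.

First, suppose that $k\ge k_0$. Let $\mathcal A=\{j:\kappa k/4\le-\log\omega_j\le\kappa k/2\}$ if $R\le2\nu$, and let $\mathcal A$ be empty otherwise. This set is determined by $\mathcal G$. By Lemma 7, each expression in braces in (S8) has conditional mean at least $\kappa p/4$. Lemma 6 and (S7) give
$$
E\{D(P\,\|\,Q)\}\ge\frac{\kappa p}4\operatorname{pr}(J\in\mathcal A)
\ge\frac{\kappa p}4\left(\frac{c_1\kappa k}{4m^{1/2}}-\frac2m\right).
$$

Next, suppose that $k<k_0$, so that $p=k$ for large $m$. Let $\mathcal A_0=\{j:1\le-\log\omega_j\le2\}$, and let $z$ be the first row of $Z_2$. For $j\in\mathcal A_0$,
$$
\Omega_{11}\ge e^{-2}\{z^{\mathrm T}(x_j-\xi)\}^2 .
$$
Given $\mathcal G$ and $z$, the variable $z^{\mathrm T}(x_j-\xi)$ is Gaussian with variance at least $(1-\omega_j)^2\tau\|z_0\|^2$, where $z_0$ is the projection of $z$ on the null space of $Z_1$. Given $\mathcal G$, we have $\|z_0\|^2\sim\chi_m^2$, so this variance is at least $\nu/8$ with probability at least $1/2$. Hence $\operatorname{pr}(\Omega_{11}\ge e^9\mid\mathcal G)\ge c_2>0$ whenever $\mathcal A_0$ is not empty.

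Take $\mathcal A=\mathcal A_0$ if $\Omega_{11}\ge e^9$, and let $\mathcal A$ be empty otherwise. By (S6), $D(P_j\,\|\,Q)\ge4$ for $j\in\mathcal A$, so each expression in braces in (S8) is at least one. Lemma 6 gives $E\{D(P\,\|\,Q)\}\ge c_1c_2/m^{1/2}$.

In both cases, for some $c_3>0$,
$$
E\{D(P\,\|\,Q)\}\ge c_3\,pk/m^{1/2}. \tag{S9}
$$

We now fix the code. Its signal-to-noise ratio is at most $\bar s=K^{-1}\sum_j\|x_j\|^2$, which has mean $s_0/2$ and variance at most $s_0^2/(4m)$. Theorem 1 gives $E\{D(P\,\|\,Q)\mid x\}\le p\bar s/2$. When $\bar s>s_0$ we have $\bar s\le4(\bar s-s_0/2)^2/s_0$, so such codes contribute at most $ps_0/(2m)$ to the left side of (S9). For large $m$ there is therefore a code with $\bar s\le s_0$ and
$$
E\{D(P\,\|\,Q)\mid x\}\ge c_3\,pk/(2m^{1/2}).
$$
We use the uniform distribution on this code as the prior.

It remains to pass to the posterior of $\beta$. Condition on $(S^{\mathrm T}y,Z)$. For any $(\hat\mu,\hat\Sigma)$, the log density of $\hat\Pi(\beta\mid y,Z)$ is a quadratic polynomial in $(\beta,M^{\mathrm T}y)$. The vector $M^{\mathrm T}(y-X\beta)$ has law $P$ and is independent of $\beta$, so the mean of this polynomial is unchanged if $P$ is replaced by $Q$. After that replacement, the choice $\hat P=Q$ gives the exact posterior, which maximizes the expected log density. Thus $\hat P=Q$ minimizes $E(\mathcal E)$ over all $(\hat\mu,\hat\Sigma)$.

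For this choice apply (2), in which $\Pi_0=N(0,nI_p)$. Writing $h$ for differential entropy and using the equality of moments,
$$
D(P*\Pi_0\,\|\,Q*\Pi_0)=h(Q*\Pi_0)-h(P*\Pi_0)\le h(Q*\Pi_0)-h(\Pi_0)\le\frac{\operatorname{tr}(\Omega)}{2n}.
$$
Since $E\operatorname{tr}(\Omega)\le p(1+s_0)$, every choice of $(\hat\mu,\hat\Sigma)$ satisfies
$$
E(\mathcal E)\ge\frac{c_3\,pk}{2m^{1/2}}-\frac{p(1+s_0)}{2n}\ge\frac{c_3}4\min(p^2/m^{1/2},\ p)
$$
for large $m$. $\square$
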